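# The continuum limit of a finite-difference elastica regularizer for image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forward–backward finite-difference discretization of Euler's elastica as the pixel size $h$ tends to zero. Although its curvature formula is pointwise consistent, the energy does not Γ-converge to the elastica. At smooth images, and at piecewise constant images with smooth edges, its Γ-limit for strict convergence omits the bending of every arc whose curvature vector points into one fixed quadrant. A disc is charged exactly three quarters of its bending energy, and some corners are free. We then add one term on the same stencil, with a weight $\eta_h\to0$, and show that it restores the missing energy if and only if $\eta_h/h\to\infty$. For $\eta_h\ge h^{1/4}$, the stabilized energy Γ-converges on all of $L^1$ to the relaxed elastica functional. Consequently, discrete restorations under blur and multiplicative Gamma noise converge, along subsequences, to solutions of the continuous model.

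## 1 Introduction

Radar, laser and ultrasound images are degraded by blur and speckle. The observation is modeled as $y=(Au)\xi$, where $A$ is a blur operator and $\xi$ is Gamma noise of unit mean. The image $u$ is then estimated by minimizing the sum of a fidelity term, such as that of Aubert and Aujol [3], and a regularizer. Total variation measures only the length of the level lines of $u$. Euler's elastica,

$$
F(u)=\int\Big(a+b\Big|\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big|^2\Big)|\nabla u|\,dx,
$$

also measures their bending, and has been a standard geometric prior since the work of Masnou and Morel [15] and Chan, Kang and Shen [13].

Much of the subsequent research concerns algorithms. Tai, Hahn and Chung [22] introduced an augmented Lagrangian method, Ringholm, Lazić and Schönlieb [18] applied discrete gradients on a staggered grid, and Shi and Tai [21] recently reformulated the model for inpainting. The continuous problem is delicate, because $F$ must be replaced by its lower semicontinuous envelope $\overline F$. This envelope is nonlocal, since thin regions can collapse to invisible curves that still carry energy. It was studied for sets by Bellettini, Dal Maso and Paolini [4] and Bellettini and Mugnai [5], and for functions by Ambrosio and Masnou [2] and Masnou and Nardi [16].

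Variational convergence is known for several related approximations. These include polygonal curves [8, 20], phase fields [17, 19], and discretizations of convex regularizers [6, 9]. Convex relaxations of the elastica have also been constructed [7, 11]. None of these results treats the nonconvex energy obtained by inserting finite differences into $F$, and we know of no earlier theorem identifying the continuum limit of such an energy.

The question also matters for learned regularization. Yang, Ratti and Guo [23] build a deep equilibrium model from a discrete area $\mathcal A$ and a discrete curvature $\mathcal K$, using the forward–backward differences familiar from total variation algorithms [10]. They list the elastica as a special case and initialize the curvature term as $\sum\mathcal K^2\mathcal A$. The geometric interpretation of such a model presupposes that this sum measures bending.

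In this work, we determine what the sum measures and how to correct it. On the modeling side, we prove that the scheme is blind to curvature vectors in the positive quadrant, and we compute its limit exactly for strict convergence (Theorem 5). In particular, it does not Γ-converge to $\overline F$ (Corollary 6). On the numerical side, we add a vanishing penalty on differences of the discrete normal, which needs no larger stencil. On the theoretical side, we prove that the resulting scheme Γ-converges to $\overline F$ at every integrable image, with no regularity assumption (Theorem 11).

Section 2 introduces the energies and an exact discrete balance of forces. Section 3 computes the limit of the original scheme, and Section 4 proves convergence of the stabilized one. Section 5 applies the results to restoration, and Section 6 concludes. An auxiliary result on curves is proved in Appendix A.

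## 2 Discrete and continuous curvature regularization

### 2.1 Area and curvature on the pixel grid

Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ and $h=1/N$. A discrete image $(u_p)_{p\in\mathbb Z_N^2}$ is identified with the function equal to $u_p$ on $h(p+[0,1)^2)$. We write $D_k^+u_p=u_{p+e_k}-u_p$, $D_k^-u_p=u_p-u_{p-e_k}$ and $D^\pm=(D_1^\pm,D_2^\pm)$. Three geometric quantities will be used.

(i) The area is $\mathcal A_p=\sqrt{|D^+u_p|^2+\epsilon}$.

(ii) The curvature is $\mathcal K_p=D_1^-n_p^1+D_2^-n_p^2$, where $n_p=D^+u_p/\mathcal A_p$.

(iii) The stabilizer is $\mathcal S_p=|D_1^-\hat n_p|^2+|D_2^-\hat n_p|^2$, where $\hat n_p=(n_p,\sqrt\epsilon/\mathcal A_p)$ is a unit vector in $\mathbb R^3$.

The first two are exactly those of [23]. Note that $|\mathcal K|\le4$ and $\mathcal S\le8$. Set

$$
L_h(u)=h\sum_p\mathcal A_p,\qquad W_h(u)=\frac1h\sum_p\mathcal K_p^2\mathcal A_p,\qquad S_h(u)=\frac1h\sum_p\mathcal S_p\mathcal A_p,
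$$

and consider the regularizer

$$
R_h=aL_h+b\,(W_h+\eta_hS_h),
$$

extended by $+\infty$ to the rest of $L^1(\mathbb T)$. For $\eta_h=0$, this is the regularizer of [23] with a constant area weight and a quadratic curvature penalty.

**Assumption 1.** The constants $a,b$ are positive, $0<\epsilon=\epsilon_h\le h^8$, and $0\le\eta_h\to0$.

This assumption is in force throughout. The elastica corresponds formally to $\epsilon=0$, and the small positive value only serves to define $n$ in flat regions.

### 2.2 Continuum energies

A *cartoon* is a function that is locally constant off a finite union $\Gamma$ of disjoint smooth simple closed curves, and jumps across each of them. An image is *regular* if it is a cartoon or belongs to $C^\infty(\mathbb T)$.

For $u\in BV(\mathbb T)$, put $L(u)=|Du|(\mathbb T)$ and $\nu=dDu/d|Du|$. For a regular image, let $\vec\kappa$ be the curvature vector of its level lines, that is, their second derivative with respect to arc length. With $Q=(0,\infty)^2$, define

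$$
W(u)=\int|\vec\kappa|^2\,d|Du|,\qquad W_Q(u)=\int_{\{\vec\kappa\notin Q\}}|\vec\kappa|^2\,d|Du|,\qquad F=aL+bW.
$$

Replacing $Q$ by $\overline Q$ does not change $W_Q$, because the points of a smooth curve with $\vec\kappa\in\partial Q\setminus\{0\}$ are isolated. The relaxed elastica functional is

$$
\overline F(u)=\inf\Big\{\liminf_jF(u_j):\ u_j\in C^\infty(\mathbb T),\ u_j\to u\text{ in }L^1\Big\}.
$$

If discrete images $u_h$ converge to $u$ in $L^1$ with $L_h(u_h)$ bounded, then the measures with mass $hD^+(u_h)_p$ at $hp$ converge weakly to $Du$. Hence $L(u)\le\liminf L_h(u_h)$. We say that $u_h\to u$ *strictly* if, in addition, $L_h(u_h)\to L(u)$. Since $\mathcal A(1-|n|)\le h^4$, Reshetnyak's continuity theorem [1, Theorem 2.39] then gives

$$
h\sum_p\Psi(hp,n_p)\mathcal A_p\longrightarrow\int\Psi(x,\nu)\,d|Du|\quad\text{for every continuous }\Psi.\tag{1}
$$

For either notion of convergence, a number is the *Γ-limit* of $R_h$ at $u$ if it bounds $\liminf R_h(u_h)$ from below whenever $u_h\to u$, and equals $\lim R_h(u_h)$ for at least one such sequence.

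**Lemma 1.**

(i) *Every $u\in C^\infty$ is a uniform limit of cartoons $u_j$ with $L(u_j)\to L(u)$, $\limsup W(u_j)\le W(u)$ and $\limsup W_Q(u_j)\le W_Q(u)$.*

(ii) *Every cartoon satisfies $\overline F(u)=F(u)$.*

(iii) *Every cartoon $u$ is a strict limit of discrete images $u_h$ with values in $[\min u,\max u]$ and $\limsup\,(W_h+\eta_hS_h)(u_h)\le W(u)$.*

*Proof.* (i) By Sard's theorem, $\lambda\lfloor u/\lambda-\theta\rfloor$ is a cartoon for almost every $\theta\in(0,1)$. By the coarea formula, each of the three energies of $u$ is an integral $\int g(t)\,dt$ over the levels. The corresponding energy of the cartoon is $\lambda\sum_jg((j+\theta)\lambda)$. For integrable $g$, this sum converges to $\int g$ in $L^1(d\theta)$ as $\lambda\to0$. A suitable $\theta$ and a subsequence give the claim.

(ii) Let $d$ be the signed distance near $\Gamma$, with $\nabla d=\nu$ on $\Gamma$. Replace each jump by a smooth monotone function of $d$ in the tube $\{|d|<\rho\}$. Letting $\rho\to0$ gives $\overline F(u)\le F(u)$.

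The converse is the argument of [2, 4]. By the coarea formula and Fatou's lemma, it suffices to consider smooth sets of bounded energy converging in measure to one superlevel set of $u$. A closed curve on $\mathbb T$ has length at least $1$ or total curvature at least $2\pi$. The boundary components are therefore bounded in number, and their lengths are bounded below. Along a subsequence they converge weakly in $H^2$ to curves that cover the boundary of the limit set. Almost everywhere on that boundary, these curves have its curvature. Weak lower semicontinuity concludes the argument.

(iii) Use the profile $w=U(d)$ with $U'(d)=c(\rho^2-d^2)^4$, and sample $w$ on the grid. Put $s=\rho-|d|$. Where $s\ge h^{4/9}$, the vector field with components

$$
V_k(x)=\frac{w(x+he_k)-w(x)}{hU'(d(x))}
$$

satisfies $V=\nabla d+O(h/s)$ and $\nabla V=\nabla^2d+O(h/s^2)$. Also $\sqrt\epsilon/|D^+w|=O(h^3/s^4)=o(h)$. Hence $\mathcal K=h(\Delta d+o(1))$ and $\mathcal S=O(h^2)$ uniformly there.

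The other pixels contribute $O(h^{20/9})$ to $L_h$, and so $O(h^{2/9})$ to $W_h+S_h$. Thus $L_h\to\int|\nabla w|$, $W_h\to\int(\Delta d)^2|\nabla w|$, and $S_h$ stays bounded. Now let $\rho\to0$ and take a diagonal sequence. $\square$

### 2.3 A one-sided balance of forces

In the continuum, testing the curvature against an infinitesimal displacement of the image gives the first variation of length. Such tests are central to the phase-field theory [19]. On the grid they produce an additional force, whose components

$$
f_p^k=\tfrac12\mathcal A_p|D_k^-\hat n_p|^2,\qquad k=1,2,
$$

are nonnegative.

**Proposition 2.** *For every discrete image $u$, every grid function $\phi$, and $k=1,2$,*

$$
\sum_p\phi_{p-e_k}f_p^k=\sum_p\phi_p\mathcal K_pD_k^+u_p-\sum_p\mathcal A_p\Big(D_k^-\phi_p-n_p^k\sum_{l=1}^2n^l_{p-e_l}D_l^-\phi_p\Big).\tag{2}
$$

*In particular,*

$$
hS_h(u)\le3\sqrt{L_h(u)W_h(u)}.\tag{3}
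$$

*Proof.* Summation by parts and the discrete product rule give

$$
-\sum_p\phi_p\mathcal K_pD_k^+u_p=\sum_p\phi_p\,n_p\cdot D_k^+D^+u_p+\sum_{p,l}n^l_{p-e_l}D_k^+u_p\,D_l^-\phi_p.
$$

Since $\mathcal A\hat n=(D^+u,\sqrt\epsilon)$ and $|\hat n|=1$,

$$
n_p\cdot D_k^+D^+u_p=\hat n_p\cdot(\mathcal A_{p+e_k}\hat n_{p+e_k}-\mathcal A_p\hat n_p)=D_k^+\mathcal A_p-f^k_{p+e_k}.
$$

A second summation by parts proves (2). Taking $\phi=1$ gives $hS_h=2\sum\mathcal K(D_1^+u+D_2^+u)$, and (3) follows from the Cauchy–Schwarz inequality. $\square$

## 3 Continuum limit of the forward–backward scheme

We first pass to the limit in (2). For a vector field $X$, write $\operatorname{div}_\tau X=\operatorname{div}X-\nu\cdot(\nabla X)\nu$.

**Lemma 3.** *Let $u_h\to u$ strictly, with $W_h(u_h)\to W_*<\infty$ and $hS_h(u_h)\to S_*$. There are $g\in L^2(|Du|)$ with $\int g^2d|Du|\le W_*$, and nonnegative measures $f^1,f^2$ of combined mass $S_*/2$, such that*

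$$
-\int\operatorname{div}_\tau X\,d|Du|=\int X\cdot df-\int g\,X\cdot\nu\,d|Du|\tag{4}
$$

*for every smooth $X$.*

*Proof.* Pass to a subsequence along which the measures with masses $f_p^k$ and $\mathcal K_pD^+(u_h)_p$ at $hp$ converge weakly. By (1),

$$
\Big|\lim_h\sum_p\mathcal K_p\,X(hp)\cdot D^+(u_h)_p\Big|\le\sqrt{W_*}\,\|X\cdot\nu\|_{L^2(|Du|)}.
$$

The Riesz theorem represents this limit as $\int gX\cdot\nu\,d|Du|$, with the stated bound on $g$.

Take $\phi_p=X^k(hp)$ in (2) and sum over $k$. Replacing $n^l_{p-e_l}$ by $n_p^l$ causes an error of at most $Ch\sum\mathcal A\sqrt{\mathcal S}\le Ch\sqrt{L_hS_h}=O(\sqrt h)$. By (1), the last sum in (2) therefore tends to $\int\operatorname{div}_\tau X\,d|Du|$. $\square$

The force $f$ can indeed be obtained for free. The weight $\mathcal A_p$ involves only the forward neighbors of $p$. A pixel on the lower left rim of a plateau can therefore carry a large curvature at negligible cost. We use a convex obstacle problem to move the curvature of an arc onto such pixels.

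**Lemma 4.** *Every cartoon $u$ is a strict limit of discrete images $v_h$ with values in $[\min u,\max u]$ and $\limsup W_h(v_h)\le W_Q(u)$.*

*Proof.* Let $\beta:\Gamma\to[0,1]$ be smooth and supported in the relatively open set $\{\vec\kappa\in Q\}$. By a diagonal argument, it suffices to obtain the bound $\int(1-\beta)^2|\vec\kappa|^2d|Du|$. Let $s(x)=\operatorname{dist}(x,\Gamma)$, let $d$ be as in Lemma 1, and put $\kappa=\Delta d$ on $\Gamma$, so that $\vec\kappa=-\kappa\nu$.

**1. The pinned set.** Choose a compact neighborhood $\Gamma_0$ of $\operatorname{supp}\beta$ in $\{\vec\kappa\in Q\}$, and set $P=\Gamma_0+(0,\rho)^2$. For $x\in\Gamma_0$ and $w\in Q$ we have $w\cdot\vec\kappa(x)\ge c|w|$. If $\rho$ is small and $w\in(0,\rho)^2$, then $x+w$ lies on the side $\kappa d<0$ of the curve, and $s(x+w)\ge c'|w|$. Moreover, $P$ contains a one-sided neighborhood of $\operatorname{supp}\beta$ on that side.

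Put $\rho_0=c'\rho/6$. If $hp=x+w\in P$ and $s(hp)<3\rho_0$, then $|w|<\rho/2$. For small $h$, both forward neighbors of $hp$ then lie in $x+(0,\rho)^2$, where $u$ is constant. So every discrete image that agrees with $u$ at the grid points of $P$ satisfies

$$
\mathcal A_p=\sqrt\epsilon\quad\text{if }hp\in P\text{ and }s(hp)<3\rho_0.\tag{5}
$$

**2. A calibration.** Extend $\beta$ and $\kappa$ constantly along normals, and put

$$
z=\zeta(d)\big(1-\beta\,(\kappa d)_+\big)\nabla d,
$$

where $\zeta$ is a cutoff with small support that equals $1$ near $0$. Then $z$ is Lipschitz, $|z|\le1$, and $z=\nu$ on $\Gamma$. Outside $P$ and near $\Gamma$, we have $\operatorname{div}z=(1-\beta)\kappa+O(s)$. Indeed, this follows by differentiation on the side $\kappa d>0$, while $\beta=0$ at the relevant points of the other side. Hence there is a continuous $G_0\ge s$ on $\mathbb T$ with

$$
G_0=(1-\beta)|\kappa|\ \text{ on }\Gamma,\qquad G_0\ge|\operatorname{div}z|+s\ \text{ a.e. outside }P.\tag{6}
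$$

**3. The discrete problem.** Set

$$
\vartheta=h+\tfrac1{10}(3\rho_0-s)_+,\qquad G=G_0+\vartheta^{-1}\mathbf 1_{\{s\ge\rho_0\}}.
$$

For functions on $\mathbb T$, a subscript $p$ denotes the value at $hp$. Let $v=v_h$ minimize

$$
L_h(v)+h^2\sum_pG_p|v_p-u_p|\quad\text{subject to }v_p=u_p\text{ for }hp\in P.\tag{7}
$$

This is a weighted TV–$L^1$ problem, as in [12]. Truncation does not increase the objective, so we may take $\min u\le v\le\max u$. From now on, $\mathcal A$, $n$ and $\mathcal K$ refer to $v$. The optimality conditions give

$$
|\mathcal K_p|\le hG_p\ \text{ for }hp\notin P,\qquad\mathcal K_p(v_p-u_p)=hG_p|v_p-u_p|\ \text{ for all }p.\tag{8}
$$

**4. Strict convergence.** Displace $\Gamma$ by $-t\vec\kappa$, with $t>0$ small, and mollify the displaced cartoon at a much smaller scale. The result is smooth and equals $u$ on $P\cup\{s\ge\rho_0\}$. As $t\to0$, it converges to $u$ in $L^1$ and its total variation tends to $L(u)$. Sampling it shows that the minimum in (7) is at most $L(u)+o(1)$.

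The $v_h$ are therefore precompact in $L^1$. Any limit $v$ equals $u$ on $P$ and satisfies

$$
L(v)+\int G_0|v-u|\le L(u).
$$

On the other hand, $L(v)\ge\int z\cdot Dv=L(u)-\int(v-u)\operatorname{div}z$. By (6), $\int s|v-u|\le0$, so $v=u$. Thus $v_h\to u$ strictly.

**5. Decay away from the edges.** Let $\phi=\zeta_1(s)\vartheta^{-2}$, where $\zeta_1$ is a Lipschitz cutoff equal to $0$ on $[0,\rho_0/2]$ and to $1$ on $[\rho_0,\infty)$. Where $s>2\rho_0$, we have $|D_k^-\phi|\le0.3\,h\vartheta^{-3}$. Elsewhere $|D_k^-\phi|\le Ch$. Hence $\sum_k|D_k^-\phi|\le hG\phi+Ch$.

Multiply the second relation in (8) by $\phi_p$ and sum by parts. Since $D^+u=0$ on the support of $\phi$,

$$
\sum\phi\,n\cdot D^+v+h\sum G\phi|v-u|\le\sum|v-u|\sum_k|D_k^-\phi|.
$$

Using $n\cdot D^+v\ge\mathcal A-\sqrt\epsilon$ and $\phi\le h^{-2}$, we obtain

$$
h\sum\phi\mathcal A\le h^{-3}\sqrt\epsilon+Ch^2\sum|v-u|\longrightarrow0.\tag{9}
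$$

**6. The bending energy.** The pixels in (5) contribute at most $16h^{-3}\sqrt\epsilon$ to $W_h$. At all other pixels with $s\ge\rho_0$, we have $\mathcal K^2\le Ch^2\phi$. This follows from (8) outside $P$, and from $\phi=h^{-2}$ where $s\ge3\rho_0$. By (9), these pixels contribute $o(1)$. The remaining pixels satisfy $|\mathcal K|\le hG_0$. Thus (1) gives $\limsup W_h(v_h)\le\int G_0^2\,d|Du|$, which is the required bound. $\square$

**Theorem 5 (Continuum limit for strict convergence).** *At every regular image $u$, the Γ-limit of $R_h$ for strict convergence is*

$$
\begin{cases}aL(u)+bW_Q(u),&\text{if }\eta_h/h\to0,\text{ in particular if }\eta_h=0,\\ aL(u)+bW(u),&\text{if }\eta_h/h\to\infty.\end{cases}
$$

*Proof.* Lemmas 4 and 1(iii) give the upper bounds for cartoons. Lemma 1(i) and a diagonal argument extend them to smooth images.

For the lower bounds, take a subsequence realizing a finite $\liminf R_h(u_h)$. By (3), we may assume that Lemma 3 applies. Integration by parts along the level lines shows that the left side of (4) is $\int X\cdot\vec\kappa\,d|Du|$. This integral exists, since $|\vec\kappa||\nabla u|\le|\nabla^2u|$ in the smooth case. Therefore

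$$
f=(\vec\kappa+g\nu)|Du|,\qquad\vec\kappa+g\nu\in\overline Q\quad|Du|\text{-a.e.}
$$

At a point where $\vec\kappa\notin\overline Q$, write $\vec\kappa+g\nu=t\vec\kappa$, which is possible because $\vec\kappa$ is parallel to $\nu$. Then $t\le0$, so $|g|\ge|\vec\kappa|$. This proves $W_*\ge W_Q(u)$.

If $\eta_h/h\to\infty$, the energy bound forces $S_*=0$. Then $f=0$, so $|g|=|\vec\kappa|$ and $W_*\ge W(u)$. $\square$

**Corollary 6 (Inconsistency in $L^1$).**

(i) *If $\eta_h/h$ does not tend to infinity, then $R_h$ does not Γ-converge to $\overline F$ in $L^1$, whatever the values of $a$ and $b$.*

(ii) *Let $\eta_h=0$, and let $u$ be regular with $W_Q(u)<\infty$. As $b\to0$, the lower and upper $L^1$ Γ-limits at $u$ both equal $aL(u)+bW_Q(u)+o(b)$.*

*Proof.* (i) Suppose $\eta_h\le\Lambda h$ along a subsequence. The indicator $u$ of a disc of radius $\rho$ has $L=2\pi\rho$, $W=2\pi/\rho$ and $W_Q=3\pi/(2\rho)$. Along that subsequence, Lemma 4 and (3) give a strictly convergent sequence with

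$$
\limsup R_h(v_h)\le F(u)-\frac{\pi b}{2\rho}+3\sqrt3\,\pi b\Lambda.
$$

For small $\rho$, this is less than $F(u)=\overline F(u)$.

(ii) Theorem 5 gives the upper estimate. Let $F_b'(u)$ be the lower Γ-limit, and let $b_j\to0$. Choose $h_j\downarrow0$ and discrete images $u_j\to u$ with

$$
L_{h_j}(u_j)\ge L(u)-b_j^2,\qquad aL_{h_j}(u_j)+b_jW_{h_j}(u_j)\le F_{b_j}'(u)+b_j^2.
$$

By the upper estimate, $u_j\to u$ strictly. The proof of Theorem 5 then gives

$$
W_Q(u)\le\liminf W_{h_j}(u_j)\le\liminf\frac{F_{b_j}'(u)-aL(u)}{b_j}.\qquad\square
$$

**Remark 1.** Let $\eta_h=0$, and let $E$ be the union of the square $[0,\rho]^2$ and the disc of radius $\rho$ centered at $(\rho,\rho)$. Rounding its corner creates curvature vectors only in $\overline Q$. So $\mathbf 1_E$ is a strict limit of images of bounded energy. The rotated shape $-E$ is not: its curvature measure has an atom in $-Q$, which (4) excludes.

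## 4 Convergence analysis of the stabilized regularizer

Convergence in $L^1$ allows level lines to collapse onto each other and vanish from the limit image. To reach $\overline F$, we must recover these lines individually from the discrete data.

Throughout this section, $\eta_h\ge h^{1/4}$ and $u_h$ is a sequence with $R_h(u_h)\le C$. With $\delta_p=|D^-n_p|\le\sqrt{\mathcal S_p}$, we have

$$
\sum\mathcal A\le Ch^{-1},\qquad\sum\mathcal A\delta^2\le Ch^{3/4},\qquad\sum\mathcal A\delta\le Ch^{-1/8}.\tag{10}
$$

For a pixel $p$, put $p_0=p$, $p_1=p+e_1$, $p_2=p+e_2$, and

$$
\mathcal A_p^*=\max_i\mathcal A_{p_i},\qquad r_p=1-\frac{\min_i\mathcal A_{p_i}}{\mathcal A_p^*},\qquad E_p=\mathcal A_{p_1}\delta_{p_1}+\mathcal A_{p_2}\delta_{p_2}.
$$

The polynomial $\Pi(n)=n^1n^2(n^1-n^2)$ vanishes at six unit vectors, which we call *exceptional*. Away from these directions, a slowly varying normal forces a slowly varying gradient magnitude. The proof adapts the entropy estimates used for upwind schemes [14].

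**Lemma 7.** $\displaystyle\sum_p\Pi(n_p)^2\mathcal A_p^*r_p^2\le Ch^{-1/8}|\log h|$.

*Proof.* Set $c_0(n)=n^2-n^1$, $c_1(n)=-n^2$ and $c_2(n)=n^1$. Their sum is zero and their product is $\Pi$. The identity $D_2^+D_1^+u_h=D_1^+D_2^+u_h$ reads $\sum_ic_i(n_{p_i})\mathcal A_{p_i}=0$. Hence

$$
\Big|\sum_ic_i(n_p)\mathcal A_{p_i}\Big|\le E_p.
$$

Let $\Theta(0)=0$ and $\Theta'(t)=\log(t+h^4)$. On $[0,C/h]$, we have $|\Theta'|\le C|\log h|$ and $|\Theta(t)|\le Ct|\log h|$.

Fix $p$ with $\Pi(n_p)\ne0$, and evaluate $c_i$ and $\Pi$ at $n_p$. Exactly one coefficient $c_j$ has the sign of $\Pi$. In terms of the Bregman distance $D_\Theta(t,t')=\Theta(t)-\Theta(t')-\Theta'(t')(t-t')$,

$$
\sum_ic_i\Theta(\mathcal A_{p_i})=\sum_{i\ne j}c_iD_\Theta(\mathcal A_{p_i},\mathcal A_{p_j})+\Theta'(\mathcal A_{p_j})\sum_ic_i\mathcal A_{p_i}.
$$

Now $|c_i|\ge|\Pi|/2$, and $\Theta''\ge(\mathcal A_p^*+h^4)^{-1}$ between the three areas. Consequently,

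$$
\frac{\Pi^2(\mathcal A_p^*r_p)^2}{8(\mathcal A_p^*+h^4)}\le-\sum_i(\Pi c_i)(n_p)\,\Theta(\mathcal A_{p_i})+C|\log h|E_p.
$$

This also holds when $\Pi=0$.

Replacing $n_p$ by $n_{p_i}$ in the sum on the right costs another $C|\log h|E_p$. After this replacement, the total of these sums over $p$ vanishes, because $\sum_ic_i=0$. Finally, the pixels with $\mathcal A_p^*\le h^4$ contribute $O(h^2)$ to the claimed estimate. The result follows from (10). $\square$

Let $\tilde u$ be the piecewise affine interpolant of the values $(u_h)_p$ at the points $hp$, with each grid square cut along its antidiagonal. Put $\tilde\nu=\nabla\tilde u/|\nabla\tilde u|$. We have $\|\tilde u-u_h\|_{L^1}\le Ch$. All other grid functions are extended as constants on the grid squares.

**Lemma 8.** *We have $\int|n-\tilde\nu||\nabla\tilde u|\to0$ and $\int|\nabla\tilde u|\le L_h(u_h)+o(1)$.*

*Proof.* On the lower triangle of square $p$, $h\nabla\tilde u=\mathcal A_pn_p$. On the upper triangle,

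$$
h\nabla\tilde u=(\mathcal A_{p_2}n^1_{p_2},\ \mathcal A_{p_1}n^2_{p_1})=\mathcal A_pn_p+d_p(1,1),
$$

where the mixed difference $d_p$ satisfies

$$
d_p=n_p^1(\mathcal A_{p_2}-\mathcal A_p)+O(E_p)=n_p^2(\mathcal A_{p_1}-\mathcal A_p)+O(E_p).
$$

Since $\min(|n^1|,|n^2|)\,|n^1-n^2|\le\sqrt{2|\Pi(n)|}$, on this triangle we have

$$
h|n^\perp\cdot\nabla\tilde u|\le\sqrt{2|\Pi(n_p)|}\,\mathcal A_p^*r_p+CE_p,
$$

$$
h\,n\cdot\nabla\tilde u=\mathcal A_{p_2}(n^1_{p_2})^2+\mathcal A_{p_1}(n^2_{p_1})^2+O(E_p).
$$

On both triangles, $h(1-|n|)|\nabla\tilde u|\le C(E_p+h^4)$.

Summing over $p$, and using (10), Lemma 7 and Hölder's inequality, we obtain

$$
\int\Big(|n^\perp\cdot\tilde\nu|+(n\cdot\tilde\nu)_-+1-|n|\Big)|\nabla\tilde u|\to0,\qquad\int n\cdot\nabla\tilde u\le L_h(u_h)+o(1).
$$

The expression in parentheses is continuous in $(n,\tilde\nu)$ and vanishes only when $n=\tilde\nu$. As $\int|\nabla\tilde u|$ is bounded, both claims follow. $\square$

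We will average the normal over windows on which the image is almost affine. Set

$$
\ell=h^{-1/7},\qquad r_0=h^{1/6},\qquad\delta_0=h^{1/2}.
$$

Call $p$ *tame* if $r_p\le r_0$, $\mathcal A_p\ge h^3$, and $|n_{p_k}-n_p|\le\delta_0$ for $k=1,2$. Along a lattice path of $O(\ell)$ tame pixels, $\mathcal A$ changes by a factor $1+o(1)$, and $n$ changes by $O(\ell\delta_0)=o(r_0)$. Distances between pixels are measured in pixel units.

**Lemma 9.** *Fix $c>0$. Let $\mathcal B$ be the set of pixels $q$ that satisfy at least one of the following conditions:*

- $\delta_q>\delta_0$;
- $\mathcal A_q<h^3$;
- *$|\Pi(n_q)|\ge c$, and $q$ is within $10\ell$ of a pixel that is not tame.*

*Then $\sum_{\mathcal B}\mathcal A\delta\to0$.*

*Proof.* By (10), the first two classes contribute $O(h^{3/4})$ to $h\sum_{\mathcal B}\mathcal A$. For $q$ in the third class, take a shortest lattice path from $q$ to the set of pixels that are not tame, and call its endpoint $p$. We claim that

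$$
\mathcal A_q\le C\Big(r_0^{-2}\Pi(n_p)^2\mathcal A_p^*r_p^2+\delta_0^{-2}\sum_{k=1}^2\mathcal A_{p_k}\delta_{p_k}^2+h^3\Big).\tag{11}
$$

All pixels of the path before $p$ are tame. Hence, for some $i$, we have $\mathcal A_{p_i}\ge\mathcal A_q/2$ and $n_{p_i}=n_q+o(1)$. Here $p_i$ is the penultimate pixel if the last step is backward, and $p_i=p$ otherwise.

If $|n_{p_i}-n_p|>\delta_0$, the second term gives (11). Otherwise $|\Pi(n_p)|\ge c/2$, and the first term suffices when $r_p>r_0$. When $r_p\le r_0$, the three areas $\mathcal A_{p_j}$ are comparable. One of the other two conditions for tameness then fails, and the second or third term suffices.

Each $p$ is used by $O(\ell^2)$ pixels $q$. Lemma 7 and (10) therefore yield

$$
h\sum_{\mathcal B}\mathcal A\le Ch^{1-\frac27-\frac13-\frac18}|\log h|=Ch^{43/168}|\log h|=o(h^{1/4}).
$$

The Cauchy–Schwarz inequality and $\sum\mathcal A\delta^2\le Ch^{3/4}$ complete the proof. $\square$

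If $t$ is not a pixel value, then $\Gamma_t=\{\tilde u=t\}$ is a finite union of disjoint simple closed polygons.

**Proposition 10 (Curvature of the discrete level lines).** *There are functions $g_h\ge0$ and uniformly bounded vector fields $M_h$ on $\mathbb T$, and functions $\omega_h\ge0$ on $\mathbb R$ with $\int\omega_h\to0$, such that*

$$
\int(a+bg_h^2)|\nabla\tilde u|\le R_h(u_h)+o(1).\tag{12}
$$

*Moreover, for every such level $t$ and every arc $I\subset\Gamma_t$ with endpoints $x,x'$,*

$$
\int_{\Gamma_t}|M_h-\tilde\nu|\,d\mathcal H^1\le\omega_h(t),\qquad|M_h(x)-M_h(x')|\le\int_Ig_h\,d\mathcal H^1+\omega_h(t).\tag{13}
$$

*Proof.* We work in pixel units until the last step. Fix a small $\sigma>0$. In Steps 1–3, constants may depend on $\sigma$.

**1. Construction.** Choose a smooth map $\Phi:\mathbb R^2\to\mathbb R^2$ that is constant near each exceptional vector and satisfies $|\Phi(n)-n|\le\sigma$ and $\|\nabla\Phi\|\le1+\sigma$. Near an exceptional vector $e$, one may take $\Phi(n)=e+\zeta(|n-e|)(n-e)$, where $\zeta$ vanishes near $0$, increases to $1$ within $(0,\sigma)$, and satisfies $t\zeta'(t)\le\sigma$.

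Let $\varphi=\ell^{-2}\varphi_1(\cdot/\ell)$ be a standard mollifier of radius $\ell$. Let $\mathcal G$ be the set of pixels whose whole $6\ell$-neighborhood is tame. Define

$$
m=\Phi(n),\qquad\bar m=\varphi*m,\qquad\chi=\varphi*\mathbf 1_{\mathcal G},\qquad M=(1-\chi)m+\chi\bar m.
$$

For small $h$ and a suitable $c=c(\sigma)$ in Lemma 9, the following hold.

(a) If $\chi(x)>0$, all pixels within $4\ell$ of $x$ are tame. For each such pixel $q$, we have $|\nabla\tilde u(x)|=(1+o(1))\mathcal A_q$ and $\tilde\nu(x)=n_q+O(r_0)$. In particular, $M-m\to0$ uniformly.

(b) If $\chi(x)<1$, every pixel $q$ within $2\ell$ of $x$ with $D^-m_q\ne0$ belongs to $\mathcal B$. Indeed, $q$ is within $10\ell$ of a pixel that is not tame. If $\delta_q\le\delta_0$ and $\mathcal A_q\ge h^3$, then $n_q$ is almost a unit vector, and $D^-m_q\ne0$ keeps it away from the exceptional directions.

**2. The tangential derivative of $\bar m$.** Suppose $\chi(x)>0$, and let $q$ be within $2\ell$ of $x$. Let $Z$ be the matrix with columns $D_k^-n_q$, and put $\tau=n^\perp$. At tame pixels, $1-|n|^2=\epsilon/\mathcal A^2\le h^2$. Thus

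$$
n_q\cdot D_k^-n_q=\tfrac12\big(D_k^-|n|^2_q+|D_k^-n_q|^2\big)=O(h^2+\delta_q^2).
$$

Together with $\tau\cdot Z\tau+n\cdot Zn=|n|^2\mathcal K_q$, this gives $|Z\tau|\le|\mathcal K_q|+C(h^2+\delta_q^2)$. By Taylor's formula,

$$
\Big|\sum_k\tau_q^kD_k^-m_q\Big|\le(1+\sigma)|\mathcal K_q|+C(h^2+\delta_q^2).
$$

Put $\bar\delta(x)=\ell^{-2}\sum_{|q-x|\le2\ell}\delta_q$. Within distance $1$ of $x$, we have $|\nabla^2\bar m|\le C\bar\delta(x)/\ell$. Hence $\partial_k\bar m=\varphi*D_k^-m+O(\bar\delta/\ell)$ at $x$. Using (a) and $\delta_0\le r_0\le1/\ell$, we conclude that

$$
|(\nabla\bar m)\tilde\nu^\perp|\le(1+\sigma)\,\varphi*|\mathcal K|+C(\bar\delta/\ell+h^2).\tag{14}
$$

Set $g=(1+\sigma)\chi\,\varphi*|\mathcal K|$. Jensen's inequality and (a) give

$$
\int g^2|\nabla\tilde u|\le\big((1+\sigma)^2+o(1)\big)\sum\mathcal K^2\mathcal A.\tag{15}
$$

**3. The errors.** Along a level line,

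$$
dM=\chi\,d\bar m+(1-\chi)\,dm+(\bar m-m)\,d\chi.
$$

We show that the mass of $(|dM|-g\,d\mathcal H^1)_+$, integrated over the levels, tends to zero.

By (14), (a) and the coarea formula, the first term contributes at most

$$
C\ell^{-1}\sum\mathcal A\delta+Ch^2\sum\mathcal A\le C(h^{1/7-1/8}+h).
$$

The second term consists of jumps across the sides of grid squares. The levels crossing the left or bottom side of square $q$ form an interval of length at most $\mathcal A_q$, and the jump there is at most $|D^-m_q|\le C\delta_q$. By (b), this term contributes at most $C\sum_{\mathcal B}\mathcal A\delta$.

The third term is supported where $0<\chi<1$, so both (a) and (b) apply. For $x$ in square $p$,

$$
|\nabla\chi||\bar m-m|(x)\le C\ell^{-3}\sum_{j\in\mathbb Z^2,\ |j|\le\ell+2}|m_{p+j}-m_p|.
$$

Expand each difference along a monotone lattice path whose shape depends only on $j$. As $p$ and $j$ vary, each pixel is used $O(\ell^3)$ times. So this term also contributes at most $C\sum_{\mathcal B}\mathcal A\delta$. By Lemma 9, all three contributions tend to zero.

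**4. Conclusion.** Return to $\mathbb T$, with $M_h(x)=M(x/h)$ and $g_h(x)=h^{-1}g(x/h)$. Lemma 8 and (a) give

$$
\int|M_h-\tilde\nu||\nabla\tilde u|\le\sigma L_h(u_h)+o(1).
$$

Let $\omega_h(t)$ be the sum of $\int_{\Gamma_t}|M_h-\tilde\nu|\,d\mathcal H^1$ and the excess mass from Step 3. If $\sigma=\sigma_h$ tends to zero slowly enough, then $\int\omega_h\to0$. The estimates (13) hold by construction, and (12) follows from (15) and Lemma 8. $\square$

**Theorem 11 (Γ-convergence to the relaxed elastica).** *Let Assumption 1 hold with $\eta_h\ge h^{1/4}$. Then $R_h$ Γ-converges to $\overline F$ in $L^1(\mathbb T)$, at every $u\in L^1(\mathbb T)$.*

*Proof.* By Lemma 1(i) and (iii), the upper Γ-limit is at most $F$ on $C^\infty$. Being lower semicontinuous, it is at most $\overline F$ everywhere.

For the lower bound, let $u_h\to u$ in $L^1$, with $R_h(u_h)\to R_*<\infty$ along a subsequence. Fix $\lambda\in(0,1)$. For a system of closed curves $\gamma$, let $[\gamma]$ denote the vector measure $X\mapsto\int X(\gamma)\cdot\gamma'$.

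**1. Selection of finitely many polygons.** Put $\Omega_h=h+\int\omega_h$. By (12), the coarea formula and averaging, there is $\theta_h\in(0,1)$ such that the levels $t_j=(j+\theta_h)\lambda$ avoid the pixel values and

$$
\lambda\sum_{j\in\mathbb Z}\Big(\int_{\Gamma_{t_j}}(a+bg_h^2)\,d\mathcal H^1+\Omega_h^{-1/2}\omega_h(t_j)\Big)\le R_*+o(1).\tag{16}
$$

These level lines have total length at most $C/\lambda$, and $\sum_j\omega_h(t_j)\to0$. The function $\lambda\lfloor\tilde u/\lambda-\theta_h\rfloor$ jumps by $\lambda$ across them and is within $2\lambda$ of $\tilde u$.

A component of length less than $\lambda$ bounds a disc whose area is at most the square of that length. We remove its jump by adding $\pm\lambda$ times the indicator of the disc. Together, these removals cost at most $C\lambda$ in $L^1$. We obtain functions $w_h$ with

$$
\limsup\|w_h-u\|_{L^1}\le C\lambda,\qquad(Dw_h)^\perp=\lambda[\gamma_h].
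$$

Here $\gamma_h$ consists of at most $C/\lambda^2$ disjoint simple polygons, with lengths in $[\lambda,C/\lambda]$ and unit tangent $\tilde\nu^\perp$.

**2. The limit curves.** Parametrize each polygon at constant speed. Along a subsequence, their number is constant, their lengths converge, and $\gamma_h\to\gamma$ uniformly. We may also assume that $g_h\circ\gamma_h\rightharpoonup g$ in $L^2$ and $w_h\to w$ in $L^1$. Then $(Dw)^\perp=\lambda[\gamma]$.

By the second estimate in (13), a further subsequence of $M_h\circ\gamma_h$ converges uniformly to an $H^1$ function. Its derivative is bounded by $g$ times the limit speed. By the first estimate, $\tilde\nu\circ\gamma_h$ converges in $L^1$ to the same function. Hence $\gamma$ is a constant-speed $H^2$ immersion with $|\vec\kappa|\le g$. By (16),

$$
\lambda\int_\gamma(a+b|\vec\kappa|^2)\le R_*,
$$

where the integral is taken in arc length and counts multiplicity.

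**3. Separation.** By Lemma 13 in Appendix A, $\gamma$ is an $H^2$ limit of systems $\gamma^i$ of disjoint smooth simple curves. For large $i$, $\gamma^i$ is homotopic to $\gamma$, so the divergence-free measure $[\gamma^i]$ has zero mean. Thus $\lambda[\gamma^i]=(Dw^i)^\perp$ for a cartoon $w^i$ with the same mean as $w$. By compactness in $BV$, $w^i\to w$ in $L^1$. Lemma 1(ii) now gives

$$
\overline F(w)\le\lim_iF(w^i)=\lambda\int_\gamma(a+b|\vec\kappa|^2)\le R_*.
$$

Since $\|w-u\|_{L^1}\le C\lambda$ with $C$ independent of $\lambda$, letting $\lambda\to0$ proves $\overline F(u)\le R_*$. $\square$

## 5 Image restoration under multiplicative Gamma noise

Let $A$ be convolution with a probability measure on $\mathbb T$, and let $0\le y\in L^1(\mathbb T)$. Fix $0<u_-<u_+$, and put $\mathcal U=\{u\in L^1:u_-\le u\le u_+\}$. For a weight $\mu>0$, let $\mathcal D$ be either of the fidelity terms used in [23]:

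- (KL type) $\displaystyle\mathcal D(u)=\mu\int(Au-y\log Au)$;
- (AA type) $\displaystyle\mathcal D(u)=\mu\int\Big(\frac y{Au}+\log Au\Big)$.

Both are $L^1$-continuous on $\mathcal U$, by dominated convergence.

**Theorem 12 (Convergence of restored images).** *Under the hypotheses of Theorem 11,*

$$
\min_{\mathcal U}(\mathcal D+R_h)\longrightarrow\min_{\mathcal U}(\mathcal D+\overline F).
$$

*Every sequence of discrete minimizers is precompact in $L^1$, and each of its limit points minimizes $\mathcal D+\overline F$ on $\mathcal U$.*

*Proof.* Discrete minimizers exist by continuity on a compact set. Comparison with a constant image bounds their total variation, which gives precompactness. By Theorem 11, each limit point $u$ has $\mathcal D(u)+\overline F(u)$ at most the lower limit of the corresponding minima.

Now let $v\in\mathcal U$. By Lemma 1(i), $v$ is a limit of cartoons whose energies have upper limit at most $\overline F(v)$. Truncating a cartoon to $[u_-,u_+]$ can only reduce its jumps. Lemma 1(iii) therefore provides $v_h\in\mathcal U$ with $v_h\to v$ and $\limsup R_h(v_h)\le\overline F(v)$. So the upper limit of the minima is at most $\mathcal D(v)+\overline F(v)$. Both assertions follow. $\square$

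**Remark 2.** The theorem fails for $\eta_h=0$. Let $A$ be the identity, and let $y\in\mathcal U$ be a cartoon with one circular edge. As $\mu\to\infty$, the continuous minimizers tend to $y$, so $\min(\mathcal D+\overline F)-\mathcal D(y)\to F(y)$. By Lemma 4, the corresponding discrete quantity has upper limit at most $F(y)-bW(y)/4$ as $h\to0$, for every $\mu$.

## 6 Conclusions

The forward–backward curvature energy has a directional defect that survives grid refinement: it does not charge arcs whose curvature vector lies in the positive quadrant. A vanishing penalty on differences of the normal removes this defect. With a weight of at least $h^{1/4}$, it gives a pixel scheme that Γ-converges to the relaxed elastica on all of $L^1$.

Three questions remain open. For the original scheme, we identified the limit exactly for strict convergence at regular images, but in $L^1$ only to first order in $b$. For the stabilized scheme, the full $L^1$ theorem is not proved in the range $h\ll\eta_h\ll h^{1/4}$. Finally, our analysis does not cover the surface model $\epsilon\sim h^2$ or nonquadratic learned curvature penalties.

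## Appendix A. Separation of touching curves

Approximation results of the following type go back to [4, 5]. We give a direct proof of the version used above.

**Lemma 13.** *Let $\Sigma$ be a finite disjoint union of circles. Let $\gamma:\Sigma\to\mathbb T$ be an $H^2$ immersion that is a uniform limit of injective polygonal maps $\gamma_j$. Then $\gamma$ is an $H^2$ limit of smooth embeddings.*

*Proof.* A transversal self-intersection persists under small uniform perturbations. So the finitely many branches of $\gamma$ through any point are tangent.

**1. Local ordering.** Around each point of $\gamma(\Sigma)$, choose orthonormal coordinates and a square $U=(-\rho,\rho)^2$ such that $\gamma^{-1}(U)$ is covered by disjoint arcs parametrizing graphs over $[-2\rho,2\rho]$. We take these graphs to pass through the origin with slopes at most $1/10$. Cover $\gamma(\Sigma)$ by finitely many such squares $U_\alpha$, and let $e_\alpha$ be their vertical unit vectors.

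For large $j$, the image of each arc under $\gamma_j$ contains exactly one crosscut joining the sides of the strip $\{|x_1|<\rho\}$. Disjoint crosscuts are ordered from bottom to top. After passing to a subsequence, the orders do not depend on $j$. Let $i_\alpha(s)$ be the rank of the arc containing $s$. The limit graphs are weakly ordered according to these ranks.

**2. Compatibility.** Suppose $x=\gamma(s)=\gamma(s')$ with $s\ne s'$, and let $\nu$ be a common unit normal. Whenever $x\in U_\alpha$, the number

$$
\big(i_\alpha(s')-i_\alpha(s)\big)\,e_\alpha\cdot\nu\tag{17}
$$

is nonzero. For small fixed $r>0$ and large $j$, it is positive exactly when the segment from $\gamma_j(s')$ to $x+r\nu$ has even intersection number with the crosscut through $\gamma_j(s)$. Only the part of this crosscut with parameter near $s$ can meet the segment. Hence the sign of (17) does not depend on $\alpha$.

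**3. Displacement.** Take nonnegative $\phi_\alpha\in C_c^\infty(U_\alpha)$ whose sum is positive on $\gamma(\Sigma)$, and define

$$
V(s)=\sum_\alpha\phi_\alpha(\gamma(s))\,i_\alpha(s)\,e_\alpha\in H^2(\Sigma;\mathbb R^2).
$$

We claim that $\gamma+tV$ is injective for small $t>0$. Otherwise there are $t_k\downarrow0$ and $s_k\ne s_k'$ with

$$
\gamma(s_k')-\gamma(s_k)=-t_k\big(V(s_k')-V(s_k)\big).
$$

Along a subsequence, $s_k\to s$ and $s_k'\to s'$, with $\gamma(s)=\gamma(s')$. Maps that are $C^1$-close to an immersion are uniformly locally injective, so $s\ne s'$.

Choose a square containing this double point, and assume by symmetry that $s'$ has the higher rank. Write the branch of $s$ as $x_2=\psi(x_1)$, and put $J(x)=x_2-\psi(x_1)$. The ordering of the graphs gives $J(\gamma(s_k'))-J(\gamma(s_k))\ge0$. By Step 2, however, $\nabla J(\gamma(s))\cdot(V(s')-V(s))>0$. The mean value theorem then makes the same difference negative for large $k$, a contradiction.

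Thus $\gamma+tV$ is an embedding. Embeddings form a $C^1$-open set, so mollifying it and letting $t\to0$ proves the lemma. $\square$
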